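\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Exact cavity fields and neighborhood preferences\\ in a family of random matching problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bipartite minimum matching problem with independent distances of hazard rate $a_ib_je^{\theta l}$, $\theta\ge0$. This Gompertz family joins the two cases, $r=0$ and $r\to+\infty$, in which Parisi and Rati\'eville solved the cavity equations. For every finite matrix with more rows than columns, we find the joint law of the optimal matching, of the lengths of all its links and of all the cavity fields. They are distributed as explicit functions of a system of particles, the rightmost of which jumps to the points of a planar Poisson process. The law of the matching and of its lengths follows for square matrices and for incomplete matchings. For identically distributed distances we deduce, at every size $N$, an exact expression for the probability $p_k$ that a point is matched to its $k$-th nearest neighbor. When $\theta=\lambda N$ and $N\to+\infty$, we prove that $p_k$ tends to the cavity prediction, which we obtain by quadrature. This limit is $2^{-k}$ for $\lambda=0$, while its logarithm is asymptotic to a negative multiple of $\sqrt k$ for every $\lambda>0$.
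\end{abstract}

\section{Introduction}

Take $m$ points of one kind, the rows, $n\le m$ points of another kind, the columns, and a table of distances $l_{ij}$ between them. A matching $\pi$ assigns distinct rows to the columns, and its length is
\begin{equation}
L(\pi)=\sum_{j=1}^n l_{\pi(j)j}.
\end{equation}
Our subject is the shortest matching when the $l_{ij}$ are independent random variables.

Suppose that $m=n=N\to+\infty$ and that the distances have a common density behaving as $l^r/r!$ near $0$. The problem is then described by the cavity method of M\'ezard and Parisi \cite{mp}. Parisi and Rati\'eville \cite{pr} used this method to study the probability $p_k$ that the partner of a given point is its $k$-th nearest neighbor. They could solve the equations in two cases, and found
\begin{equation}\label{two}
p_k=\frac1{2^k}\quad(r=0),\qquad\quad
p_k=\int_0^{\infty}\frac{t\,dt}{1+te^t}\Big(1-\frac1{t+e^{-t}}\Big)^{k-1}\quad(r\to+\infty).
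\end{equation}
The first formula was conjectured by Houdayer {\sl et al.} \cite{hbm} and proved by Aldous \cite{aldous}. The cavity value of the optimal length was later established for every $r\ge0$ by W\"astlund \cite{wrs}. One may still ask why these two cases are solvable, and which exact statement about a finite system lies behind the cavity computation.

Both cases belong to a single family. Given $\theta\ge0$ and positive weights $a_i$, $b_j$, we take
\begin{equation}\label{law}
\Prob(l_{ij}>l)=e^{-a_ib_j\Lambda(l)},\qquad \Lambda(l)=\int_{-\infty}^l\rho(v)\,dv,\qquad \rho(l)=e^{\theta l}\,\one_{l>0}.
\end{equation}
For unit weights this means $l_{ij}=\theta^{-1}\ln(1+\theta E_{ij})$, where the $E_{ij}$ are independent exponential variables of mean $1$. The value $\theta=0$ gives $l_{ij}=E_{ij}$, a model with $r=0$. When $\theta\to+\infty$ one minimizes $\sum_j\ln E_{\pi(j)j}$, which is the model $r\to+\infty$.

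Much is known at finite size when $\theta=0$. The formula $\sum_{s\le N}s^{-2}$ for the mean length, conjectured by Parisi \cite{parisi}, was proved by Linusson and W\"astlund \cite{lw} and by Nair, Prabhakar and Sharma \cite{nps}. The latter authors also found the law of the gaps between the cavity fields. Weights $a_ib_j$ and an associated urn process come from Buck, Chan and Robbins \cite{bcr}. W\"astlund expressed the moments of the length through a two-dimensional urn \cite{wmom,wtsp}, and recently gave a recursion for its generating function \cite{wmgf}. For uniform distances, Mordant \cite{mordant} derived a central limit theorem from an exact density of the dual variables. His computation is the closest to ours, and we return to it in section \ref{comments}.

Here we solve the model (\ref{law}) at finite size, for every $\theta\ge0$ and all weights. Theorem \ref{main} gives the joint law of the optimal matching, of the length of each link and of the cavity fields. It does so through a particle system that involves no optimization. Since all the fields are known jointly, the cavity computation of $p_k$ can be done without assuming that they are independent. Our results concern the bipartite problem, and they do not cover the power laws with $0<r<+\infty$.

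Section \ref{exact} states and proves the exact solution. Section \ref{pk} derives $p_k$ at finite $N$, and its limit when $\theta=\lambda N$. The three regimes $r=0$, $0<\lambda<+\infty$ and $r\to+\infty$ are treated in sections \ref{zero}, \ref{middle} and \ref{infinite}, and section \ref{conclusion} concludes. Two auxiliary arguments are left to the appendices.

\section{The exact law of the optimal configuration}\label{exact}

\subsection{The particle system}

Assume $m>n$. Let $\pi$ be the optimal matching, which is almost surely unique, and let $L$ be its length. Let $L^{(i)}$ be the optimal length when row $i$ is deleted. The {\em cavity field} of row $i$ is
\begin{equation}
h_i=L^{(i)}-L .
\end{equation}
It vanishes when row $i$ is unmatched. Up to sign, scale and a common shift, the $h_i$ play the role of the variables $\varphi_i$ of \cite{pr}.

We now build a second random object from the following independent data:
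\begin{itemize}
\item for each row, an exponential variable $x_i$ of rate $a_i$;
\item for each column, two exponential variables $y_j,y_j'$ of rate $b_j$;
\item a Poisson process $\Pi$ of intensity $\theta$ on $(0,\infty)^2$, whose coordinates are position and time.
\end{itemize}
At time $0$ we put a particle at each of the $n$ smallest $x_i$, and label it by its row. There are two rules.
\begin{itemize}
\item[(i)] If $(x,t)\in\Pi$ and the rightmost particle at time $t$ is to the right of $x$, that particle jumps to $x$.
\item[(ii)] At time $y_j$ the rightmost particle is removed. Its label is called $\sigma(j)$.
\end{itemize}
Thus $\sigma$ is a matching. Let $K_j$ be the number of jumps of particle $\sigma(j)$. Let $t_i$ be the first time at which particle $i$ jumps or is removed, with $t_i=0$ if row $i$ received no particle. Finally set
\begin{equation}\label{defR}
R(t)=\theta t+\sum_{i:\,t_i\le t}a_i,\qquad
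\Phi(t)=\int_0^t\frac{ds}{R(s)},\qquad
\ell_j=\int_{t_{\sigma(j)}}^{y_j+y_j'}\frac{ds}{R(s)} .
\end{equation}

\begin{theorem}\label{main}
Let the distances be independent with law (\ref{law}), where $\theta\ge0$ and $m>n\ge1$. Then
\begin{equation}\label{identity}
\Big(\pi,\ (h_i)_{i\le m},\ (l_{\pi(j)j})_{j\le n}\Big)\ \overset{\rm law}{=}\
\Big(\sigma,\ (\Phi(t_i))_{i\le m},\ (\ell_j)_{j\le n}\Big).
\end{equation}
Conditionally on the right hand side, the $K_j$ are independent Poisson variables of means $\theta\ell_j$.
\end{theorem}

The proof occupies the next three subsections. We compute the densities of the two sides and compare them.

\subsection{The tree of the cavity fields}\label{tree}

Almost surely the $l_{ij}$ are linearly independent over the rationals, and we assume so. Consider a matching $\pi$. Let $S$ be its set of rows, and $j(i)$ the column matched to $i\in S$. For $i\in S$ and $i'\ne i$, draw an arc $i\to i'$ of length $l_{i'j(i)}-l_{ij(i)}$. This is the cost of moving column $j(i)$ to row $i'$.

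Every other matching is obtained by moving columns along disjoint cycles and paths, the paths ending outside $S$. Each such cycle or path can also be used alone. So $\pi$ is optimal exactly when all of them have positive length. In that case $h_i$ is, for $i\in S$, the length of the shortest path from $i$ to the complement of $S$, because freeing row $i$ requires a path that starts there.

Let $i\to\tau(i)$ be the first arc of this path. The map $\tau$ has no cycle. With $u_j=l_{\pi(j)j}+h_{\pi(j)}$, the shortest path equations read
\begin{equation}\label{dual}
l_{ij}=u_j-h_i\ \ \text{if }i\in\{\pi(j),\tau(\pi(j))\},\qquad\quad l_{ij}>u_j-h_i\ \ \text{otherwise}.
\end{equation}

Conversely, suppose that (\ref{dual}) holds for some matching $\pi$, some acyclic map $\tau$ from $S$ to the rows, and some numbers $u_j,h_i$ with $h_i>0$ on $S$ and $h_i=0$ elsewhere. An arc $i\to i'$ then has length at least $h_i-h_{i'}$, with equality only if $i'=\tau(i)$. Hence all cycles have positive length, and the shortest path from $i$ to the complement of $S$ follows $\tau$ and has length $h_i>0$. So $\pi,\tau,h,u$ are the objects defined above.

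For given $\pi$ and $\tau$, the $2n$ equalities in (\ref{dual}) define an integer linear map from $\big((h_i)_{i\in S},(u_j)\big)$ to $2n$ of the distances. Its inverse also has integer coefficients, since $h_i$ is a sum of arc lengths along $\tau$. Its determinant is therefore $\pm1$. We integrate out the other distances and put
\begin{equation}\label{defG}
G(u)=\sum_{i=1}^m a_i\Lambda(u-h_i).
\end{equation}
The density of $(\pi,\tau,h,u)$ is then
\begin{equation}\label{dens1}
\prod_{i\in S}\ b_j^2\ a_i\,\rho(u_j-h_i)\ a_{\tau(i)}\,\rho(u_j-h_{\tau(i)})\ e^{-b_jG(u_j)} .
\end{equation}
Here and in (\ref{dens2}) and (\ref{dens3}), $j$ stands for $j(i)$.

\subsection{The sum over trees}\label{sum}

We now use the form of $\rho$. Number the rows of $S$ so that $0<h_1<\dots<h_n$. Merge the other rows into one root $0$, with $h_0=0$ and with $a_0$ equal to their total weight. Set
\[
\beta_i=a_ie^{-\theta h_i},\qquad B_i=\beta_0+\dots+\beta_i .
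\]
The density (\ref{dens1}) vanishes unless $u_{j(i)}>h_i$ for all $i\in S$. So the largest index $d_i$ such that $h_{d_i}<u_{j(i)}$ satisfies $d_i\ge i$. Moreover
\begin{equation}\label{defP}
P(i,i'):=\frac{a_{i'}\,\rho(u_{j(i)}-h_{i'})}{G'(u_{j(i)})}=\frac{\beta_{i'}}{B_{d_i}}\,\one_{i'\le d_i}.
\end{equation}

\begin{lemma}\label{ferrers}
Whatever the integers $d_i\in[i,n]$, the sum of $\prod_{i=1}^nP(i,\tau(i))$ over the acyclic maps $\tau:\{1,\dots,n\}\to\{0,\dots,n\}$ equals $\prod_{i=1}^nB_{i-1}/B_i$.
\end{lemma}

\begin{proof}
Each row of $P$ sums to $1$. By the directed matrix-tree theorem, the sum is the determinant of $I-P$ restricted to $\{1,\dots,n\}$. We eliminate the last index. As $d_n=n$, the pivot is $1-P(n,n)=B_{n-1}/B_n$. The Schur complement is $I-P'$, where
\[
P'(i,i')=P(i,i')+P(i,n)\,\frac{\beta_{i'}}{B_{n-1}},\qquad i,i'<n.
\]
If $d_i<n$, row $i$ is unchanged. If $d_i=n$, it becomes $\beta_{i'}/B_{n-1}$. So $P'$ has the form (\ref{defP}) with $\min(d_i,n-1)$ in place of $d_i$, and the result follows by induction.
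\end{proof}

The sum does not depend on the $u_j$, and this is what makes the model solvable. The density of $(\pi,h,u)$ is
\begin{equation}\label{dens2}
\prod_{i\in S}\ \frac{B_{i-1}}{B_i}\ a_ib_j^2\ \rho(u_j-h_i)\ G'(u_j)\,e^{-b_jG(u_j)} .
\end{equation}

We change variables to $t_i=G(h_i)$ and $w_j=G(u_j)$, and define $R$ and $\Phi$ from these $t_i$ by (\ref{defR}). Since $\rho=1+\theta\Lambda$ on $(0,\infty)$, the right derivative of $G$ satisfies
\[
G'(u)=\theta G(u)+\sum_{i:\,h_i\le u}a_i=R(G(u)),\qquad u\ge0 .
\]
Hence $\Phi$ is the inverse function of $G$ on $[0,\infty)$. In particular $h\mapsto t$ is a bijection of the ordered cone onto itself, with inverse $h_i=\Phi(t_i)$. It is triangular, and
\[
\frac{\partial t_i}{\partial h_i}=B_{i-1}e^{\theta h_i},\qquad R(t_i)=B_ie^{\theta h_i}.
\]
The density of $(\pi,t,w)$ is thus
\begin{equation}\label{dens3}
\prod_{i\in S}\ \frac{a_i}{R(t_i)}\ b_j^2e^{-b_jw_j}\ e^{\theta[\Phi(w_j)-\Phi(t_i)]}\ \one_{w_j>t_i>0}.
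\end{equation}
The fields are $\Phi(t_i)$, and the link between $i$ and $j$ has length $\Phi(w_j)-\Phi(t_i)$.

\subsection{The density of the particle system}

From now on the $t_i$ are those of the particle system. An {\em event} is a jump or a removal. Almost surely there are finitely many events, at distinct times $s_1<\dots<s_M$. The {\em schedule} consists of $\sigma$, of these times, and of the label of the particle concerned by each event. It determines the $t_i$, and so the function $R$.

Let $z_\alpha$ be the position vacated at time $s_\alpha$. Only the rightmost particle moves, and it moves to the left, so $z_1>\dots>z_M>0$.

Conversely, every such decreasing sequence is compatible with every schedule, in exactly one way. A particle starts at the $z_\alpha$ of its first event. At each event but its last, it jumps to the $z_\alpha$ of its next event. Just before time $s_\alpha$ all the remaining particles then sit at positions $z_{\alpha'}$ with $\alpha'\ge\alpha$, so the one at $z_\alpha$ is indeed the rightmost.

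The rightmost particle, when at $z$, jumps at rate $\theta z$ to a uniform point of $(0,z)$. The rows that have no particle, of total weight $a_0$, must satisfy $x_i>z_1$. With $s_0=0$, the density of a history is therefore
\[
e^{-a_0z_1}\,\exp\Big(-\theta\sum_{\alpha=1}^Mz_\alpha(s_\alpha-s_{\alpha-1})\Big)\,
\prod_{j=1}^n a_{\sigma(j)}e^{-a_{\sigma(j)}x_{\sigma(j)}}\ b_je^{-b_jy_j}\ \theta^{K_j}.
\]
Put $z_{M+1}=0$. After a summation by parts, the terms of the exponent that contain positions add up to
\[
-\sum_{\alpha=1}^M(z_\alpha-z_{\alpha+1})\,R(s_\alpha).
\]
The differences $z_\alpha-z_{\alpha+1}$ range freely over $(0,\infty)$. Integrating over them, we find the density of the schedule:
\begin{equation}\label{schedule}
\prod_{j=1}^n a_{\sigma(j)}\,b_je^{-b_jy_j}\,\theta^{K_j}\ \prod_{\alpha=1}^M\frac1{R(s_\alpha)} .
\end{equation}

Once $\sigma$ and the $t_i$ are fixed, (\ref{schedule}) is a product over the particles. Consider particle $i=\sigma(j)$, whose $K_j+1$ events begin at $t_i$ and end at $y_j$. Multiply its factor by $\xi_j^{K_j}$, with $0\le\xi_j\le1$. Integrate over the intermediate times and sum over $K_j$. The result is the following measure in $y=y_j$:
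\[
\frac{a_i}{R(t_i)}\,b_je^{-b_jy}\Big[\delta_{t_i}(dy)+\one_{y>t_i}\sum_{K\ge1}(\xi_j\theta)^K\frac{[\Phi(y)-\Phi(t_i)]^{K-1}}{(K-1)!}\,d\Phi(y)\Big].
\]
The bracket is the Stieltjes measure $dF_j(y)$ of the function
\[
F_j(y)=e^{\xi_j\theta[\Phi(y)-\Phi(t_i)]}\,\one_{y\ge t_i}.
\]
We now pass from $y_j$ to $w_j=y_j+y'_j$. Since
\[
\int_{y\le w}b_je^{-b_jy}\ b_je^{-b_j(w-y)}\,dF_j(y)=b_j^2e^{-b_jw}F_j(w),
\]
the density of $(\sigma,t,w)$, weighted by $\prod_j\xi_j^{K_j}$, equals (\ref{dens3}) multiplied by $\prod_je^{-(1-\xi_j)\theta\ell_j}$.

Taking all $\xi_j=1$ proves (\ref{identity}). For general $\xi_j$, the extra factor is the conditional generating function of the $K_j$, and it is that of independent Poisson variables. This completes the proof of Theorem \ref{main}. \qed

\subsection{The total length, and comments on the solution}\label{comments}

Define the {\em predecessors} of a point $(x,t)$ to be the rows with $x_i<x$, the columns with $y_j<t$, and the points of $\Pi$ in $(0,x)\times(0,t)$.

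Suppose that the system is started with $q$ particles, at the $q$ smallest $x_i$. Consider the set formed by the $x_i$ and by the positions of the points of $\Pi$ of time at most $t$. At time $t$ the particles occupy the $(q-\#\{j:y_j\le t\})_+$ smallest elements of this set, because rules (i) and (ii) preserve this property. Two facts follow. A point of $\Pi$ causes a jump exactly when it has fewer than $q$ predecessors. Also, almost surely for each fixed $t>0$,
\begin{equation}\label{boundary}
t_i>t\quad\Longleftrightarrow\quad(x_i,t)\text{ has fewer than $q$ predecessors}.
\end{equation}

The next statement covers square matrices and incomplete matchings. It is deduced from Theorem \ref{main} in appendix A.

\begin{corollary}\label{total}
Let the distances be independent with law (\ref{law}), let $m,n$ be arbitrary, and let $1\le q\le\min(m,n)$. Run the system with $q$ particles. Let $y_*$ be the $(q+1)$-th smallest $y_j$, with $y_*=\infty$ if $q=n$. The shortest matching with $q$ links, together with the lengths of these links, is distributed as $\sigma$ together with the numbers
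\[
\int_{t_{\sigma(j)}}^{\min(y_j+y'_j,\,y_*)}\frac{ds}{R(s)} .
\]
If $L_q$ is its total length and $K$ is the number of points of $\Pi$ with fewer than $q$ predecessors, then
\begin{equation}\label{laplace}
\E\,e^{-(1-\xi)\theta L_q}=\E\,\xi^K,\qquad0\le\xi\le1 .
\end{equation}
\end{corollary}

For $\theta>0$, identity (\ref{laplace}) determines the law of $L_q$. The $d$-th factorial moment of $K$ is $\theta^d\,\E L_q^d$. By the multivariate Mecke formula, $\E L_q^d$ is therefore the mean volume of the set of $d$-tuples of points which, once all are added to $\Pi$, each have fewer than $q$ predecessors. With $\Pi$ empty, this is the form of W\"astlund's moment formula for exponential distances \cite{wmom}. The variables $x_i,y_j$ are those of his two-dimensional urn.

Part of the proof above is also borrowed. Conditioning on an optimal basis of a random linear program goes back to Karp and to Dyer, Frieze and McDiarmid \cite{dfm}. The tree of section \ref{tree} is studied in \cite{css}, and densities of the type (\ref{dens1}) appear in \cite{mordant,atsp}. Mordant \cite{mordant} observed that ordering the dual variables gives the matrix-tree determinant a nested support, so that it can be made triangular. Lemma \ref{ferrers} is a weighted form of this observation. What we add is that it sums the trees exactly for the whole family (\ref{law}), and that the result is the law of the particle system.

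\section{The exact expression of $p_k$}\label{pk}

We now take an $N\times N$ matrix with unit weights and $N\ge2$. Let $p_k^{(N)}$ be the probability that the optimal matching uses the $k$-th smallest entry of the last column, and let
\[
H_N(\varepsilon)=\sum_{k\ge1}p_k^{(N)}\varepsilon^{k-1}.
\]

\begin{theorem}\label{finite}
Let $\theta\ge0$. Run the particle system with $m=N$, $n=N-1$ and unit weights, and put $h_i=\Phi(t_i)$ and $G=\Phi^{-1}$. Then
\begin{equation}\label{HN}
H_N(\varepsilon)=\E\sum_{i=1}^N\int_0^\infty dl\ e^{\theta l-G(l+h_i)}\prod_{i'=1}^N\Big(\varepsilon+(1-\varepsilon)\,e^{-[\Lambda(l)-\Lambda(l+h_i-h_{i'})]_+}\Big).
\end{equation}
In particular
\begin{equation}\label{p1}
p_1^{(N)}=\E\sum_{i=1}^N\frac{e^{-t_i}}{N+\theta t_i}.
\end{equation}
\end{theorem}

\begin{proof}
The last column is matched to the row that minimizes $l_{iN}+h_i$, where the $h_i$ are the fields of the first $N-1$ columns. These fields are independent of the last column, and Theorem \ref{main} gives their law.

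Condition on the fields. Row $i$ is chosen with $l_{iN}=l$ when every other entry $l_{i'N}$ exceeds $l+h_i-h_{i'}$. By (\ref{defG}) this has density $e^{\theta l-G(l+h_i)}$. The other entries remain independent under this condition, and $l_{i'N}>l$ has conditional probability $e^{-[\Lambda(l)-\Lambda(l+h_i-h_{i'})]_+}$. The factor $i'=i$ in (\ref{HN}) equals $1$, so (\ref{HN}) follows.

For $l\ge0$ and any real $v$ we have
\begin{equation}\label{cocycle}
[\Lambda(l+v)-\Lambda(l)]_+=e^{\theta l}\Lambda(v).
\end{equation}
At $\varepsilon=0$ the integrand of (\ref{HN}) is thus $e^{\theta l}\exp\big(-N\Lambda(l)-(1+\theta\Lambda(l))\,t_i\big)$. Integrating in the variable $\Lambda(l)$ gives (\ref{p1}).
\end{proof}

To take the limit of large $N$ we set $\theta=\lambda N$, with $0\le\lambda<\infty$ fixed. We write $\Lambda_\lambda$ for the function $\Lambda$ of parameter $\lambda$, so that $\Lambda(c/N)=\Lambda_\lambda(c)/N$. The curve
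\begin{equation}\label{curve}
e^{-x}+e^{-t}=1+\lambda xt,\qquad x,t>0,
\end{equation}
is the graph $x=g(t)$ of a decreasing involution of $(0,\infty)$. Let $t_*$ be its fixed point, and define
\begin{equation}\label{quadrature}
f(t)=\int_{t_*}^t\frac{ds}{e^{-g(s)}+\lambda s},\qquad G_\lambda=f^{-1}.
\end{equation}
We check in appendix B that $G_\lambda$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$, and that
\begin{equation}\label{cavity}
G_\lambda(-\varphi)=g(G_\lambda(\varphi)),\qquad
G_\lambda(\varphi)=\int_{-\varphi}^\infty e^{\lambda(\varphi+v)}e^{-G_\lambda(v)}\,dv .
\end{equation}
The second relation is the cavity equation of \cite{mp,pr}, with $e^{\lambda l}$ in place of $l^r/r!$. Let $\nu$ be the probability law with $\nu((\varphi,\infty))=e^{-G_\lambda(\varphi)}$. By Fubini's theorem the cavity equation can also be written
\begin{equation}\label{cavity2}
G_\lambda(\varphi)=\int\Lambda_\lambda(\varphi+\psi)\,\nu(d\psi).
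\end{equation}

\begin{theorem}\label{limit}
For unit weights, $\theta=\lambda N$ and $0\le\lambda<\infty$, the probability $p_k^{(N)}$ converges for each $k$ to
\begin{equation}\label{pklimit}
p_k(\lambda)=\int\nu(d\psi)\int_0^\infty dc\ e^{\lambda c-G_\lambda(c-\psi)}\ \frac{e^{-\mu}\mu^{k-1}}{(k-1)!},
\end{equation}
where
\begin{equation}\label{mu}
\mu=\mu(c,\psi)=\Lambda_\lambda(c)+e^{\lambda c}G_\lambda(-\psi)-G_\lambda(c-\psi).
\end{equation}
These numbers sum to $1$.
\end{theorem}

Formula (\ref{pklimit}) is what the cavity computation of \cite{pr} predicts for this family.

\begin{proof}
The number of predecessors of $(x,t)$, divided by $N$, tends in probability to
\[
(1-e^{-x})+(1-e^{-t})+\lambda xt .
\]
This is smaller than $1$ for $x<g(t)$ and larger than $1$ for $x>g(t)$. By (\ref{boundary}) and monotonicity in $x$,
\begin{equation}\label{lln}
\frac1N\,\#\{i:t_i\le t\}\longrightarrow e^{-g(t)}
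\end{equation}
in probability. The functions on the left are monotone and the limit is continuous. So every subsequence has a further subsequence along which (\ref{lln}) holds almost surely, locally uniformly on $(0,\infty)$. It is enough to work along such a subsequence.

By (\ref{defR}), the function $f_N(t)=N[\Phi(t)-\Phi(t_*)]$ tends locally uniformly to $f$. Hence its inverse $G_N(\varphi)=G(\Phi(t_*)+\varphi/N)$ tends locally uniformly to $G_\lambda$. Let $\nu_N$ be the empirical law of the rescaled fields $\varphi_i=-f_N(t_i)$. By (\ref{lln}) and the first relation in (\ref{cavity}), $\nu_N$ tends weakly to $\nu$.

With $c=Nl$, the quantity under the expectation in (\ref{HN}) is
\begin{equation}\label{conditional}
\int\nu_N(d\psi)\int_0^\infty dc\ e^{\lambda c-G_N(c-\psi)}\prod_{i'}\Big(\varepsilon+(1-\varepsilon)e^{-\delta(c,\psi,\varphi_{i'})/N}\Big),
\end{equation}
where $\delta(c,\psi,\psi')=[\Lambda_\lambda(c)-\Lambda_\lambda(c-\psi+\psi')]_+$. For $c$ in a bounded set, $\delta$ is bounded and Lipschitz. The product therefore tends, locally uniformly in $(c,\psi)$, to
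\[
\exp\Big(-(1-\varepsilon)\int\delta(c,\psi,\psi')\,\nu(d\psi')\Big).
\]
By (\ref{cocycle}),
\[
\delta(c,\psi,\psi')=\Lambda_\lambda(c)-\Lambda_\lambda(c-\psi+\psi')+e^{\lambda c}\Lambda_\lambda(\psi'-\psi),
\]
and (\ref{cavity2}) shows that the integral of $\delta$ is $\mu$. In particular $0\le\mu\le\Lambda_\lambda(c)$.

It remains to see that no mass escapes from compact sets. At $\varepsilon=1$ the expression (\ref{conditional}) equals $1$. The limiting measure
\[
Q(d\psi,dc)=\nu(d\psi)\,e^{\lambda c-G_\lambda(c-\psi)}\,\one_{c>0}\,dc
\]
has total mass $\int G_\lambda\,d\nu$ by (\ref{cavity}). This is also $1$, since $G_\lambda(\psi)$ is exponential of mean $1$ under $\nu$. So at $\varepsilon=1$ the contribution from outside a large rectangle is small for all large $N$. The same holds for $0\le\varepsilon<1$, where the integrand is smaller. Thus (\ref{conditional}) tends to $\int e^{-(1-\varepsilon)\mu}\,dQ$. Bounded convergence and the continuity theorem for generating functions finish the proof.
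\end{proof}

\section{The case $r=0$}\label{zero}

This case serves as a check against known results. When $\theta=0$ no particle jumps. With $m=N$, $n=N-1$ and unit weights, the $t_i$ are $0$ and the $N-1$ times $y_j$. The $s$-th gap between them is exponential of rate $N-s$, and $R=s$ on this gap. So the gaps between the ordered fields are independent exponential variables of rates $s(N-s)$, as proved in \cite{nps}.

The $e^{-y_j}$ are uniform on $(0,1)$, so (\ref{p1}) gives
\[
p_1^{(N)}=\frac1N\Big(1+\frac{N-1}2\Big)=\frac12+\frac1{2N},
\]
in agreement with \cite{lw}.

For $\lambda=0$, the quadrature (\ref{quadrature}) gives $G_0(\varphi)=\ln(1+e^\varphi)$. Put $U=1/(1+e^{\psi})$ and $V=1/(1+e^{\psi-c})$. Then $Q$ becomes $dU\,dV/V$ on $0<U<V<1$, and $e^{-\mu}=U/V$. This ratio is uniform on $(0,1)$. Hence $\mu$ is exponential of mean $1$, and (\ref{pklimit}) gives $p_k(0)=2^{-k}$.

\section{The case $0<\lambda<+\infty$}\label{middle}

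The geometric decay found at $\lambda=0$ is lost as soon as $\lambda$ is positive. By (\ref{cavity}), the function $e^{-\lambda\varphi}G_\lambda(\varphi)$ increases, as $\varphi\to+\infty$, to the finite constant
\begin{equation}\label{kappa}
\kappa=\int_{-\infty}^{\infty}e^{\lambda v-G_\lambda(v)}\,dv .
\end{equation}

\begin{theorem}
For $0<\lambda<\infty$, we have $\ln p_k(\lambda)\sim-2\kappa\sqrt{\lambda k}$ as $k\to+\infty$.
\end{theorem}

\begin{proof}
Put $\varphi=c-\psi$. The law $Q$ is the restriction to $\varphi+\psi>0$ of the product of the two measures $e^{\lambda\varphi-G_\lambda(\varphi)}d\varphi$ and $e^{\lambda\psi}\nu(d\psi)$. Let $U=\kappa e^{\lambda\varphi}$ and $V=\kappa e^{\lambda\psi}$. Since $G_\lambda(\varphi)\sim\kappa e^{\lambda\varphi}$, both measures are finite, and they give mass $e^{-(1+o(1))v}$ to $\{U>v\}$ and to $\{V>v\}$ respectively.

From (\ref{mu}) and the bounds $G_\lambda(\varphi)\le U$ and $\mu\le\Lambda_\lambda(c)$, we get
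\[
\frac{UV}{\lambda\kappa^2}-U-\frac1\lambda\ \le\ \mu\ \le\ \frac{UV}{\lambda\kappa^2}.
\]
Fix $0<\eta<1$. The event $\mu>M$ implies $U+V>2\kappa\sqrt{\lambda M}$, and $e^{(1-\eta)(U+V)}$ is integrable. Conversely, for large $M$, if $U$ and $V$ both exceed $(1+\eta)\kappa\sqrt{\lambda M}$, then $\varphi+\psi>0$ and $\mu>M$. Letting $\eta\to0$, we obtain
\[
\ln Q(\mu>M)\sim-2\kappa\sqrt{\lambda M}.
\]

A Poisson variable of mean at most $(1-\eta)k$ reaches $k-1$ with a probability that is exponentially small in $k$. One of mean at least $(1+\eta)k$ does so with probability tending to $1$. Therefore
\begin{equation}\label{tail}
\ln\sum_{k'\ge k}p_{k'}(\lambda)\sim-2\kappa\sqrt{\lambda k}.
\end{equation}

Finally, $p_k^{(N)}$ is nonincreasing in $k$. Indeed the fields are exchangeable and independent of the last column. If the $(k+1)$-th nearest row is chosen, exchanging its field with that of the $k$-th nearest row causes the latter to be chosen. The limit $p_k(\lambda)$ is also nonincreasing, so
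\[
\frac1k\sum_{k\le k'<2k}p_{k'}(\lambda)\le p_k(\lambda)\le\sum_{k'\ge k}p_{k'}(\lambda),
\]
and (\ref{tail}) gives the result.
\end{proof}

\section{The case $r\to+\infty$}\label{infinite}

The distances $[(r+1)!\,E_{ij}]^{1/(r+1)}$ have hazard rate $l^r/r!$. After an increasing affine transformation they tend to $\ln E_{ij}$ when $r\to+\infty$. The same is true of $\theta^{-1}\ln(1+\theta E_{ij})$ when $\theta\to+\infty$. We therefore take $l_{ij}=\ln E_{ij}$ at fixed $N$, and let $N$ grow afterwards. In \cite{pr} the limits are taken in the other order.

The derivation of (\ref{dens2}) applies to this model, with $\rho(l)=\Lambda(l)=e^l$ on the whole line, $\beta_i=a_ie^{-h_i}$ and all $d_i=n$. Take $m=N$, $n=N-1$ and unit weights, and put
\[
B=\sum_{i=1}^Ne^{-h_i},\qquad D_i=\frac{e^{-h_i}}B,\qquad w_j=G(u_j)=Be^{u_j}.
\]
Then $e^{u_j-h_i}=w_jD_i$, and (\ref{dens2}) becomes
\[
\Big(\prod_{i=1}^ND_i\Big)\prod_{i\in S}dh_i\ \prod_{j=1}^{N-1}w_je^{-w_j}\,dw_j .
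\]
The factor $\prod_iD_i$ is the absolute value of the Jacobian of $(h_i)_{i\in S}\mapsto(D_i)_{i\in S}$. The unmatched row is the one with the largest $D_i$. Summing over $\pi$, we see that $D$ is uniform on the simplex, and that the $w_j$ are Gamma variables of shape $2$, independent of each other and of $D$.

We may write $D_i=\zeta_i/\sum_{i'}\zeta_{i'}$ with independent exponential variables $\zeta_i$ of mean $1$. So the fields equal $-\ln\zeta_i$ up to a common shift. In this model the independence assumed by the cavity method holds exactly at every $N$, apart from that shift.

The last column is matched to the row that minimizes $E_{iN}/\zeta_i$. Suppose that this row has $\zeta_i=t$ and $E_{iN}=vt$. Another row has a larger ratio with probability $1/(1+v)$. It has a larger ratio and is nearer with probability $v\int_0^te^{-vs}(1-e^{-s})\,ds$. Hence
\begin{equation}\label{HNinf}
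H_N(\varepsilon)=N\int_0^\infty\!dt\ te^{-t}\int_0^\infty\!dv\ e^{-vt}
\Big[\frac1{1+v}-(1-\varepsilon)\,v\int_0^te^{-vs}(1-e^{-s})\,ds\Big]^{N-1}.
\end{equation}
Replace $v$ by $v/N$. For $N\ge3$ and $0\le\varepsilon\le1$, the power of the bracket is at most $(1+v/3)^{-2}$. Dominated convergence gives
\[
\lim_{N\to\infty}H_N(\varepsilon)=\int_0^\infty\frac{te^{-t}\,dt}{1+(1-\varepsilon)(t+e^{-t}-1)} .
\]
Expanding in $\varepsilon$ proves the second formula in (\ref{two}) for this model.

The optimal length $L_N$ of the square matrix is explicit as well. For the first $N-1$ columns we have $e^{L^{(i)}}=\prod_jw_j\prod_{i'\ne i}D_{i'}$. Therefore
\[
e^{L_N}=\Big(\min_i\frac{E_{iN}}{D_i}\Big)\prod_{j=1}^{N-1}w_j\prod_{i=1}^ND_i .
\]
The minimum is exponential of mean $1$ and independent of $(D,w)$. The Gamma and Dirichlet integrals then give, for $s>-1$,
\begin{equation}
\E\,e^{sL_N}=\frac{N!\,(1+s)^N\,\Gamma(1+s)^{2N}}{\Gamma\big(N(1+s)+1\big)} .
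\end{equation}

\section{Conclusion}\label{conclusion}

The two solvable cases of \cite{pr} are the ends of a family whose bipartite version is solvable at every size. The optimal matching, its lengths and its cavity fields can be read off one particle system. The cavity equation of this family expresses the law of large numbers for the region (\ref{boundary}), whose limiting boundary is the curve (\ref{curve}).

The method does not reach $0<r<+\infty$, for a reason already visible with two rows and one column of unit weights. The sum in Lemma \ref{ferrers} is then $\rho(u)/[\rho(u)+\rho(u-h)]$. For a continuous positive hazard rate on $(0,\infty)$, this is independent of $u>h$ for all $h$ only if $\rho(l+h)/\rho(l)$ does not depend on $l$. That forces $\rho$ to be an exponential function. We have also left aside the non bipartite problem, where odd cycles invalidate the description of section \ref{tree}.

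\appendix

\section*{Appendix A: Square matrices and incomplete matchings}

We prove Corollary \ref{total}. Add one light row of weight $\eta$ and $n-q$ heavy rows of weight $1/\eta$. There are now more than $n$ rows, so Theorem \ref{main} applies. We build the new distances and positions from fixed exponential variables, and let $\eta\to0$.

The distances in the light row tend to infinity, and those in the heavy rows tend to $0$. The original distances are positive, and their shortest matching with $q$ links is almost surely unique. For small $\eta$, the optimum therefore consists of this matching and of $n-q$ links in the heavy rows. Its length tends to $L_q$.

In the particle system, almost surely for small $\eta$, the light row has the largest position and receives no particle. The heavy particles lie to the left of all original $x_i$, and of all points of $\Pi$ with time at most $\max_jy_j$. So the $q$ other particles evolve as if they were alone, and they are removed at the first $q$ times $y_j$. The heavy particles never jump, and the first of them is removed at time $y_*$.

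The function (\ref{defR}) of the enlarged system is thus $R+\eta$ before $y_*$, and at least $1/\eta$ afterwards. Since $R\ge a_{\sigma(j)}$ from time $t_{\sigma(j)}$ on, the lengths of the $q$ original particles converge to the integrals in the corollary. This proves the first assertion.

For small $\eta$ the total number of jumps is $K$. By Theorem \ref{main}, the generating function of the total number of jumps is $\E\,e^{-(1-\xi)\theta L}$, where $L$ is the optimal length of the enlarged matrix. Bounded convergence gives (\ref{laplace}).

\section*{Appendix B: Properties of $G_\lambda$}

For fixed $t>0$, the function $x\mapsto e^{-x}+e^{-t}-1-\lambda xt$ decreases strictly, is positive at $0$ and is eventually negative. So $g$ is well defined and smooth. It is an involution because (\ref{curve}) is symmetric.

Put $R_\lambda(t)=e^{-g(t)}+\lambda t$. Differentiating (\ref{curve}) gives
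\[
g'(t)=-\frac{R_\lambda(g(t))}{R_\lambda(t)} .
\]
Hence $f(g(t))=-f(t)$. As $R_\lambda(t)\le1+\lambda t$, the function $f$ tends to $+\infty$ at infinity, and so to $-\infty$ at $0$. This shows that $G_\lambda$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$, and proves the first relation in (\ref{cavity}).

The equation $G_\lambda'=R_\lambda(G_\lambda)$ now reads
\begin{equation}\label{ode}
\frac d{d\varphi}\Big(e^{-\lambda\varphi}G_\lambda(\varphi)\Big)=e^{-\lambda\varphi}e^{-G_\lambda(-\varphi)} .
\end{equation}
We claim that $e^{-\lambda\varphi}G_\lambda(\varphi)\to0$ as $\varphi\to-\infty$. Equivalently, $e^{\lambda f(t)}g(t)\to0$ as $t\to+\infty$. This is clear for $\lambda=0$. For $\lambda>0$, the bound $R_\lambda(s)\ge\lambda s$ gives $e^{\lambda f(t)}\le t/t_*$ for $t\ge t_*$, while (\ref{curve}) gives $\lambda t\,g(t)\le e^{-t}$. The claim follows, and integrating (\ref{ode}) from $-\infty$ proves the second relation in (\ref{cavity}).

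\end{document}
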